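# *Almost sure* rates of convergence to a global minimum for Stochastic Heavy Ball without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sebbouh, Gower and Defazio proved that, on convex overparametrized problems, the stochastic heavy ball method (SHB) with momentum tending to one converges *almost surely* to a minimizer, with function values decaying as $o(1/k)$. We prove that the same method, with the same parameters, does this on nonconvex problems. Take an analytic finite sum of smooth functions with a common minimizer, satisfying a growth condition at infinity and an observability condition on the sampling noise. From every starting point, the iterates converge *almost surely* to a **global** minimizer, and $f(x_k)-f_*=o(1/k)$. Spurious local minima, degenerate saddles and degenerate minimizers are all allowed. No noise is injected: sampling between two functions can suffice, in any dimension. On the same class, SGD can remain trapped forever. Without overparametrization or analyticity, we show that $\liminf_k f(x_k)=f_*$ *almost surely*.

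## 1 Introduction

Given smooth and possibly nonconvex functions $f_1,\dots,f_n$, we want to find

$$x_*\in\arg\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

We write $\mathcal X_*$ for the set of global minimizers and $f_*$ for the minimum value. We study the stochastic heavy ball method in the form

$$\boxed{x_{k+1}=x_k-\frac{4\eta}{k+5}\,g_{i_k}(x_k)+\frac{k}{k+5}\,(x_k-x_{k-1})}\tag{SHB}$$

where $x_{-1}=x_0$, $g_i=\nabla f_i$, and the indices $i_k$ are independent and uniform. These are the parameters that Sebbouh, Gower and Defazio [1] derive from iterate averaging with a constant step size $\eta$.

Momentum is often said to carry the iterates out of poor local minima. We prove that, with this schedule, it does so with probability one.

### 1.1 Contributions and Background

Table 1 places our results next to earlier ones.

***Almost sure* convergence of SHB.** For convex $f_i$ with a common minimizer, Theorem 3.1 of [1] shows that (SHB) converges and that $f(x_k)-f_*=o(1/k)$. Later nonconvex results concern stationarity. They cover constant momentum [2], convergence of the iterates under a Łojasiewicz inequality [3], and Polyak or Armijo step sizes [4]. Rates for the function values are known under gradient domination [5]. Gadat, Panloup and Saadane [6] treat momentum tending to one. They obtain convergence to a *local* minimizer under elliptic sub-Gaussian noise, with step sizes $k^{-a}$ and $a<1/3$.

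*Contributions.* **1.** We prove that the conclusion of [1] for overparametrized models holds, with a global minimizer as the limit, for analytic or semialgebraic nonconvex objectives (Theorem 3.1). The step size restriction is the one used in [1]. **2.** We need no convexity or Polyak–Łojasiewicz inequality, even near $\mathcal X_*$.

**Global convergence of stochastic gradient methods.** Annealing and Langevin methods reach global minima by adding Gaussian noise [7, 8]. Azizian et al. [9] use large deviations to estimate when SGD reaches a global minimum, provided that its noise can cross the barriers. The closest result to ours is due to Wojtowytsch [10], who proves *almost sure* global convergence of SGD under overparametrization. He assumes a Polyak–Łojasiewicz inequality at small and large loss values, and unbounded noise that can reach the region of small loss in one step. The noise of a finite sum is different. It takes finitely many values, may have low rank, and may be too weak to move SGD across a barrier.

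*Contributions.* **1.** We show that this sampling noise is enough for (SHB), however small $\eta$ is. From any state of bounded energy at time $K$, the method comes close to the minimum value by time $3K$, with a probability bounded below *independently of $K$* (Proposition 2.2). **2.** The noise may have rank one in any dimension (Proposition 4.1). **3.** We give a problem covered by our theorem on which SGD never leaves a spurious basin, for any step sizes up to the inverse smoothness constant (Proposition 4.2).

Our results are asymptotic. We give no useful bound on the time before the rate applies, and we expect it to be very long when $\eta$ is small or $d$ is large.

| Algorithm | Objective | Overparametrized | *Almost sure* conclusion | Ref |
|---|---|---|---|---|
| (SHB) | convex | yes | global minimizer, $o(1/k)$ | [1] |
| Constant momentum, decreasing steps | nonconvex | not needed | stationarity | [2, 3] |
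| Increasing momentum, decreasing steps | nonconvex | not needed | local minimizer | [6] |
| (SHB) | nonconvex | not needed | $\liminf f(x_k)=f_*$ | Thm. 2.1 |
| (SHB) | nonconvex, tame | yes | global minimizer, $o(1/k)$ | Thm. 3.1 |
| SGD | nonconvex, tame | yes | can be trapped | Prop. 4.2 |

*Table 1: Summary. Tame functions are defined below.*

### 1.2 Assumptions and general consequences

We allow the $g_i$ to be any vector fields with mean $\nabla f$, and write $\xi_i=g_i-\nabla f$ for the noise.

**Assumption 1.1.** The function $f$ is $L$-smooth, the $g_i$ are $C^2$, and $\frac1n\sum_i g_i=\nabla f$. For some $\mathcal L\ge L$ and $\sigma^2\ge0$,

$$\frac1n\sum_i|\xi_i(x)|^2\le4\mathcal L\,(f(x)-f_*)+2\sigma^2\qquad\text{for all }x.$$

We call the problem *overparametrized* if $\sigma^2=0$.

**Remark 1.2 (Finite sums).** If each $f_i$ is $C^3$ and $\mathcal L$-smooth with finite infimum $f_i^*$, then $|\nabla f_i|^2\le2\mathcal L(f_i-f_i^*)$. So Assumption 1.1 holds for $g_i=\nabla f_i$, and $\sigma^2=0$ if the $f_i$ have a common minimizer. Minibatches are covered by letting $i$ index the batches.

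**Assumption 1.3 (Growth).** There is $m>0$ such that $\langle\nabla f(x),x\rangle\ge f(x)-f_*\ge m|x|^2$ for all sufficiently large $|x|$.

This holds, for example, for a positive definite quadratic plus a Lipschitz function. It puts no restriction on $f$ in bounded sets.

**Assumption 1.4 (Observability).** Suppose that $x(s)$ and $y(s)$, $s\ge0$, solve

$$\ddot x=-\nabla f(x),\qquad \ddot y=-\nabla^2f(x)\,y,$$

that $x$ is not at rest at a global minimizer, and that $y\not\equiv0$. Then $\langle\xi_i(x(s)),y(s)\rangle\ne0$ for some $i$ and some $s$.

For a finite sum, this says that every infinitesimal perturbation of a frictionless trajectory changes some difference $f_i-f$ at some time. It is a condition of Jurdjevic–Quinn type [11], and Section 4 gives sufficient conditions. Some assumption on the noise is necessary, since (SHB) never leaves a starting point at which every $g_i$ vanishes.

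**Definition 1.5.** The function $f$ is *tame* if its restriction to every closed ball is globally subanalytic. Real analytic functions and semialgebraic functions are tame.

From now on we normalize $f_*=0$ and fix $0<\eta\le1/(8\mathcal L)$.

### 1.3 A Hamiltonian viewpoint of SHB

For $k\ge1$, put

$$h_k=\sqrt{\frac{4\eta}{k+5}},\qquad \rho_k=\frac{k}{\sqrt{(k+4)(k+5)}},\qquad p_k=\frac{x_k-x_{k-1}}{h_{k-1}},\qquad Z_k=(x_k,p_k),$$

with $h_0$ given by the same formula. Then (SHB) reads $Z_{k+1}=T_{k,i_k}(Z_k)$, where

$$T_{k,i}(x,p)=(x+h_kp',\,p'),\qquad p'=\rho_kp-h_kg_i(x).$$

Each $T_{k,i}$ is a diffeomorphism of $\mathbb R^{2d}$ with constant Jacobian $\rho_k^d$. Define

$$H(x,p)=f(x)+\tfrac12|p|^2,\qquad X(x,p)=(p,-\nabla f(x)),\qquad b_i(x,p)=(0,-\xi_i(x)).$$

The flow of $X$ preserves the energy $H$, and $\sum_ib_i=0$. Uniformly on compact sets,

$$T_{k,i}^{\pm1}(z)=z\pm h_k\big(X(z)+b_i(z)\big)+O(1/k).\tag{1}$$

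We write $H_k=H(Z_k)$. The symbols $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on $i_0,\dots,i_{k-1}$.

The next lemma adapts the Lyapunov functions of [1, 12], with a general vector field $W$ in the role of $x-x_*$.

**Lemma 1.6.** Under Assumption 1.1, there are $\kappa,C,k_0>0$ with the following property. Let $t>0$ and $K\ge k_0$, and let $W:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz with $|W|^2\le\kappa K(f+t)$ everywhere. For $k\ge K$, set

$$V_k=H_k+t+\frac{3\langle W(x_k),p_k\rangle}{k\,h_{k-1}}.$$

Then $0.9(H_k+t)\le V_k\le1.1(H_k+t)$. Whenever $\langle W(x_k),\nabla f(x_k)\rangle\ge f(x_k)-t$, we also have

$$\mathbb E_kV_{k+1}\le\Big(1-\frac3{2k}\Big)V_k+\frac{C(t+\sigma^2)}k.$$

Proofs not given in the main text are in the appendix.

## 2 *Almost sure* escape from local minima

**Theorem 2.1.** Let Assumptions 1.1, 1.3 and 1.4 hold. For every $x_0$, the iterates of (SHB) satisfy $\liminf_kH_k=0$ *almost surely*. In particular, $\liminf_kf(x_k)=f_*$ *almost surely*.

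The theorem rests on the following estimate.

**Proposition 2.2.** Under the same assumptions, for all $R,\delta>0$ there are $c>0$ and $K_0$ such that, for all $K\ge K_0$,

$$\mathbb P_K\Big(\min_{K\le k\le3K}H_k\le\delta\Big)\ge c\qquad\text{on }\{H_K\le R\}.$$

**The difficulty.** Between times $K$ and $3K$, noise and friction each have a total effect of order one on the energy. Meanwhile the frictionless flow runs for a time of order $\sqrt K$. This flow may be chaotic, so the error of a diffusion approximation can grow exponentially in $\sqrt K$. Prescribing a favorable sequence of indices does not work either, because its probability is exponentially small in $K$.

**Our analysis.** We first allow small displacements in any direction of phase space. A *steered process with budget $M$* from $z$ is defined by

$$Y_K=z,\qquad Y_{k+1}=T_{k,i_k}(Y_k+u_k),\qquad|u_k|\le M/K\qquad(K\le k<3K),$$

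where $u_k$ is a function of $k$ and $Y_k$. Call it *$(\delta,R_1)$-successful* if, with probability at least $5/8$, it visits $\{H<\delta/2\}$ and never leaves $\{H\le R_1\}$ during $[K,3K]$.

**Lemma 2.3 (Steering).** Let Assumptions 1.1 and 1.3 hold. For all $R,\delta>0$ there are $M,R_1$ such that, for all large $K$ and all $z$ with $H(z)\le R$, some steered process with budget $M$ from $z$ is $(\delta,R_1)$-successful.

The proof uses the near preservation of volume and energy, and needs no other information on the flow. It combines Moser's method of moving a density [13] with the isoperimetric argument used for weak control in incompressible flows [14, 15]. We apply the latter to value functions, so that the controls do not depend on future indices.

**Lemma 2.4 (Tracking).** Let Assumptions 1.1, 1.3 and 1.4 hold. For all $M,R_1,\delta>0$ there is $c>0$ such that the following holds for all large $K$. If a $(\delta,R_1)$-successful steered process with budget $M$ from $z$ exists, then (SHB) started at $Z_K=z$ visits $\{H\le\delta\}$ by time $3K$ with probability at least $c$.

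Here we bias the law of each index by about $K^{-1/2}$, so that (SHB) follows the steered process. The total relative entropy of the $2K$ biases is bounded. This is a discrete form of generalized coupling [16], and the bias is a weighted Gramian feedback as in [17].

Proposition 2.2 follows by combining the two lemmas.

*Proof of Theorem 2.1.* By Assumption 1.3, there is $t>0$ such that $\langle x,\nabla f(x)\rangle\ge f(x)-t$ and $m|x|^2\le f(x)+t$ for all $x$. Lemma 1.6 with $W(x)=x$ and $K$ large gives $\sup_k\mathbb EH_k<\infty$. By Fatou's lemma, $\liminf_kH_k<\infty$ *almost surely*.

Fix $\delta>0$ and $N\in\mathbb N$, and let $\mathcal A$ be the event that $H_k\le\delta$ for some $k\ge N$. Proposition 2.2, applied to each integer $R$, shows that $\limsup_K\mathbb P_K(\mathcal A)>0$ *almost surely*. By Lévy's zero-one law, $\mathbb P_K(\mathcal A)\to\mathbf 1_{\mathcal A}$. Hence $\mathbb P(\mathcal A)=1$. Now let $\delta\to0$ and $N\to\infty$ along sequences. ∎

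## 3 *Almost sure* convergence rates for overparametrized nonconvex problems

**Theorem 3.1.** Let Assumptions 1.1, 1.3 and 1.4 hold with $\sigma^2=0$, and let $f$ be tame. There is $\epsilon>0$ such that, for every $x_0$, the iterates of (SHB) satisfy *almost surely*

$$\sum_k|x_{k+1}-x_k|<\infty,\qquad x_k\to x_*\text{ for some }x_*\in\mathcal X_*,\qquad f(x_k)-f_*=O(k^{-1-\epsilon})=o(1/k).$$

It remains to show that a state of small energy is captured with positive probability. In the convex case one would use $\langle x-x_*,\nabla f(x)\rangle\ge f(x)$. This can fail arbitrarily close to a degenerate minimizer, for instance in a curved valley. Tame functions admit the following substitute.

**Lemma 3.2.** Let $f\ge0$ be tame, coercive and $L$-smooth. There is $\gamma\in(0,1/2)$ such that, for every small $t>0$, some 1-Lipschitz field $W$ satisfies

$$|W|\le t^\gamma\ \text{ on }\mathbb R^d,\qquad\langle W,\nabla f\rangle\ge f-t\ \text{ on }\{f\le t^{3/4}\}.$$

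*Proof of Theorem 3.1.* Choose $b\in(1,1.1]$ with $b(1-2\gamma)\le1$, and then $\theta\in(1/b,1)$. We claim that, for small $\delta$ and all large $K$,

$$\mathbb P_K\big(H_k=O(k^{-b\theta})\big)\ge\tfrac12\qquad\text{on }\{H_K\le\delta\}.\tag{2}$$

Set $K_j=2^jK$ and $t_j=2^{-bj}\delta$. On the block $K_j\le k<K_{j+1}$, use the field of Lemma 3.2 at level $t_j$. If $K\delta^{1-2\gamma}\ge1/\kappa$, then $t_j^{2\gamma}\le\kappa K_jt_j$ for every $j$, so Lemma 1.6 applies on each block.

Let $\tau$ be the first $k\ge K$ with $H_k>t_j^\theta$, where $j$ is the block of $k$. Before time $\tau$ we have $f(x_k)\le t_j^{3/4}$. For the function $V_k$ of block $j$, define

$$y_k=\mathbb E_K[V_k\mathbf 1_{\tau\ge k}],\qquad s_k=\mathbb E_K[V_k\mathbf 1_{\tau=k}].$$

Lemma 1.6 gives $y_{k+1}\le(1-\frac3{2k})(y_k-s_k)+Ct_j/k$. Therefore

$$y_{K_{j+1}}\le2^{-3/2}y_{K_j}+Ct_j,\qquad\sum_{K_j\le k<K_{j+1}}s_k\le y_{K_j}+Ct_j.$$

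Let $m_j=\mathbb E_K[H_{K_j}\mathbf 1_{\tau\ge K_j}]$. The first inequality gives $m_{j+1}\le0.44\,m_j+Ct_j$. Since $m_0\le t_0$ and $2^{-b}>0.46$, we obtain $m_j\le Ct_j$, with $C$ independent of $\delta$ and $K$. The second inequality then gives

$$\mathbb P_K(\tau<\infty)\le C\sum_jt_j^{1-\theta}\le C'\delta^{1-\theta}.$$

This is at most $1/2$ for small $\delta$, which proves (2).

By Theorem 2.1, $H_K\le\delta$ for infinitely many $K$ *almost surely*. Lévy's zero-one law and (2) now give $H_k=O(k^{-b\theta})$ *almost surely*, with $b\theta>1$. Hence $|x_{k+1}-x_k|=h_k|p_{k+1}|=O(k^{-(1+b\theta)/2})$ is summable. The limit of $x_k$ has $f=0$. ∎

Assumption 1.4 can fail, for instance when all the $f_i$ share a continuous rotational symmetry. An arbitrarily small bounded perturbation restores it.

**Corollary 3.3.** Let the $f_i$ be analytic and $\mathcal L$-smooth with a common minimizer, and let Assumption 1.3 hold. Fix $0<\varepsilon\le\sqrt{2\mathcal L}$. Run (SHB) with the stochastic gradients $\nabla f_i\pm\varepsilon\tanh(f_i-f_i^*)\,e_j$, where the index $i$, the sign and the coordinate vector $e_j$ are independent and uniform. Then the conclusions of Theorem 3.1 hold.

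*Proof.* The perturbation adds at most $\varepsilon^2f$ to the variance, so Assumption 1.1 holds with $\sigma^2=0$. Outside $\mathcal X_*$ the noise vectors span $\mathbb R^d$, so Proposition 4.1(a) below applies. ∎

## 4 Examples

**Proposition 4.1.** Let $f$ be $L$-smooth and satisfy Assumption 1.3.

(a) Under Assumption 1.1, if the $\xi_i(x)$ span $\mathbb R^d$ for every $x\notin\mathcal X_*$, then Assumption 1.4 holds.

(b) Let $f$ be analytic, with finitely many critical points outside $\mathcal X_*$, each having a Hessian with simple eigenvalues. For a polynomial $P$ of degree at most $q=8d+1$, put

$$\psi=\frac{P}{(1+|x|^2)^q},\qquad f_1=(1+\psi)f,\qquad f_2=(1-\psi)f.$$

Then $f=\frac12(f_1+f_2)$ satisfies Assumption 1.4 for Lebesgue almost every $P$. If $P$ is also small, all the hypotheses of Theorem 3.1 hold.

The next example separates (SHB) from SGD, which is the case $\beta=0$, and from constant momentum with small steps.

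**Proposition 4.2.** On $\mathbb R$, let $r_a(x)=x+ax/(1+x^2)$, $f_1=\frac12r_9^2$ and $f_2=\frac12r_{10}^2$. Let $\mathcal L$ be a common smoothness constant. Theorem 3.1 applies to this problem, with $\mathcal X_*=\{0\}$.

On the other hand, let $\beta\in[0,1)$, $0\le\alpha_k\le(1-\sqrt\beta)^2/\mathcal L$ and $x_0=x_{-1}\ge2$. For every sequence of indices, the iterates

$$x_{k+1}=x_k-\alpha_kf_{i_k}'(x_k)+\beta(x_k-x_{k-1})$$

satisfy $f(x_k)-f_*\ge2$ for all $k$.

# Appendix

Appendices A to D contain the proofs for Sections 1 to 4, in that order. The constants $c,C>0$ may change from line to line and never depend on $k$ or $K$. We repeatedly use $|\nabla f|^2\le2Lf$.

## A Proofs for Section 1

### A.1 Proof of Lemma 1.6

Write $x,p,h,\rho,\xi$ for $x_k,p_k,h_k,\rho_k,\xi_{i_k}(x_k)$. First,

$$\mathbb E_k|p_{k+1}|^2=|\rho p-h\nabla f(x)|^2+h^2\mathbb E_k|\xi|^2\le|p|^2+Ch(H_k+\sigma^2).\tag{3}$$

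By smoothness and $p_{k+1}+h\nabla f(x)=\rho p-h\xi$,

$$
\begin{aligned}
H_{k+1}&\le f(x)+h\langle\nabla f(x),p_{k+1}\rangle+\frac{1+Lh^2}2|p_{k+1}|^2\\
&\le f(x)+\frac12|\rho p-h\xi|^2+\frac{Lh^2}2|p_{k+1}|^2.
\end{aligned}
$$

We have $\rho^2=1-9/k+O(k^{-2})$ and $h^2\le1/(2\mathcal Lk)$. Assumption 1.1 and (3) therefore give

$$\mathbb E_kH_{k+1}\le H_k+\frac1k\Big(f(x)-\frac{17}4|p|^2+C\sigma^2+ChH_k\Big).\tag{4}$$

Let $U_k=\langle W(x_k),p_k\rangle/(kh_{k-1})$. The bound on $W$ gives $|U_k|\le C\sqrt\kappa\,(H_k+t)$, which proves the first claim for small $\kappa$. Since $W$ is 1-Lipschitz,

$$
\begin{aligned}
U_{k+1}&\le\frac{\langle W(x),\rho p-hg_{i_k}(x)\rangle+h|p_{k+1}|^2}{(k+1)h}\\
&\le U_k+\frac Ck|U_k|+\frac{|p_{k+1}|^2-\langle W(x),g_{i_k}(x)\rangle}{k+1}.
\end{aligned}
$$

Take expectations, use (3) and $\langle W(x),\nabla f(x)\rangle\ge f(x)-t$, and add three times the result to (4):

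$$\mathbb E_kV_{k+1}\le V_k+\frac1k\Big(-2f(x)-\frac54|p|^2+C(h+\sqrt\kappa)H_k+C(t+\sigma^2)\Big).$$

For small $\kappa$ and large $k$, the bracket is at most $-1.9H_k+C(t+\sigma^2)$. Since $\frac32V_k\le1.65(H_k+t)$, the lemma follows. ∎

## B Proofs for Section 2

Write $P_k\phi=\frac1n\sum_i\phi\circ T_{k,i}$ and $D=2d$. Integrals over $\mathbb R^D$ are taken with respect to Lebesgue measure, denoted by $\operatorname{vol}$.

### B.1 Proof of Lemma 2.3

**Step 1: an a priori bound.** By (4), $P_kH\le H+C(1+H)/k$. Also, $H(z+u)\le H(z)+C|u|(1+H(z))$ for $|u|\le1$. For $K\ge M$, any steered process with budget $M$ therefore satisfies

$$\mathbb E_k[1+H(Y_{k+1})]\le(1+C_M/K)(1+H(Y_k)).$$

The maximal inequality for nonnegative supermartingales gives

$$\mathbb P\Big(\max_{K\le k\le 3K}H(Y_k)>r\Big)\le e^{2C_M}(1+R)/r.\tag{5}$$

Fix $R_0$ so that this bound is at most $1/8$ for $M=1$ and $r=R_0$.

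**Step 2: a feedback that works from most points.** Let $\mathcal U=\{H<\delta/2\}$. Choose smooth compactly supported functions $\mu_0,\nu\ge0$ with equal integrals, such that $\mu_0\ge1$ on $\{H\le R_0\}$ and $\operatorname{supp}\nu\subset\mathcal U$. By the compactly supported Poincaré lemma, there is a smooth compactly supported vector field $F$ with

$$\operatorname{div}F=\mu_0-\nu.$$

Choose a smooth compactly supported $\chi:\mathbb R\to[0,1]$ such that $\mu=\chi\circ H$ equals one on a ball containing $\operatorname{supp}F$.

Let $\Lambda\ge1$, to be fixed later. The constants in this step do not depend on $\Lambda$. For $2K\le k\le3K$, let $w_k(z)$ be the probability of avoiding $\mathcal U$ at all times $k,\dots,3K$, starting from $Y_k=z$ and using the feedback $u=\frac\Lambda KF(Y)$. Put $S=\mathrm{id}+\frac\Lambda KF$ and $\phi_k=P_kw_{k+1}$. Then

$$0\le w_k\le\phi_k\circ S\le1,\qquad w_k=0\text{ on }\mathcal U.$$

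For large $K$, every $T_{k,i}$ maps $\operatorname{supp}\nu$ into $\mathcal U$, so $\int\nu\phi_k=0$. Also, $S$ is a diffeomorphism equal to the identity outside $\operatorname{supp}F$, with Jacobian $1+\frac\Lambda K\operatorname{div}F+O(\Lambda^2/K^2)$. A change of variables gives

$$\int\mu w_k\le\int\mu\,(\phi_k\circ S)\le\int\mu\phi_k-\frac\Lambda K\int\mu_0\phi_k+\frac{C\Lambda^2}{K^2}.$$

Since $\langle\nabla\mu,X\rangle=0$ and $\sum_ib_i=0$, the expansion (1) shows that

$$\rho_k^{-d}\,\frac1n\sum_i\mu\circ T_{k,i}^{-1}=\mu+O(1/K),$$

with all functions supported in one compact set. Hence $\int\mu\phi_k\le\int\mu w_{k+1}+C/K$.

Sum these inequalities over $2K\le k<3K$, with $K\ge\Lambda^2$. We find a deterministic time $\ell\in[2K,3K)$ such that

$$\int\mu_0\phi_\ell\le C/\Lambda.\tag{6}$$

**Step 3: from most points to every point.** For bounded integrable Borel $\phi\ge0$ and $s>0$, define

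$$\mathsf M_s(\phi)=\int_0^\infty\min\big\{1,\ s^{-D}\operatorname{vol}\{\phi>a\}\big\}\,da=\inf_{a\ge0}\Big(a+s^{-D}\int(\phi-a)_+\Big).$$

The second formula shows that $\mathsf M_s$ is convex and that $\mathsf M_s(\phi)\le s^{-D}\int\phi$. Since $T_{k,i}$ has Jacobian $(\sqrt{\rho_k})^D$, convexity gives

$$\mathsf M_s(P_k\phi)\le\mathsf M_{s\sqrt{\rho_k}}(\phi).\tag{7}$$

Let $\phi^-(z)=\inf_{|u|<1/K}\phi(z+u)$, which is upper semicontinuous. Let $\varepsilon^D$ be the volume of a ball of radius $1/K$. The open $1/K$-neighborhood of $\{\phi^->a\}$ lies in $\{\phi>a\}$. Whenever $\{\phi^->a\}$ is nonempty, the Brunn–Minkowski inequality thus gives

$$\operatorname{vol}\{\phi>a\}^{1/D}\ge\operatorname{vol}\{\phi^->a\}^{1/D}+\varepsilon.$$

Since $\min\{1,y/s\}\le\min\{1,(y+\varepsilon)/(s+\varepsilon)\}$ for $y\ge0$, we obtain

$$\sup\phi^-\le\mathsf M_\varepsilon(\phi),\qquad\mathsf M_s(\phi^-)\le\mathsf M_{s+\varepsilon}(\phi).\tag{8}$$

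Set $\psi_\ell=\phi_\ell\mathbf 1_{\{H\le R_0\}}$, and $\psi_k=(P_k\psi_{k+1})^-$ for $K\le k<\ell$. Define $s_K=0$ and $s_{k+1}=\sqrt{\rho_k}(s_k+\varepsilon)$. We have $\ell-K\ge K$, and $\prod_{k=K}^{3K}\rho_k$ is bounded below. So $s_\ell\ge c$. Alternating (8) and (7), and then using (6), yields

$$\sup\psi_K\le\mathsf M_{s_\ell}(\psi_\ell)\le C\int\psi_\ell\le C'/\Lambda.$$

Fix $\Lambda$ so that the right side is at most $1/16$.

**Step 4: the controls.** For $k<\ell$, choose $|u_k|<1/K$ with

$$P_k\psi_{k+1}(Y_k+u_k)\le\psi_k(Y_k)+\frac1{32K}.$$

Each $Y_k$ takes finitely many values, so there is no measurability issue. These choices give $\mathbb E\psi_\ell(Y_\ell)\le1/8$. Take $u_\ell=0$, and use the feedback of Step 2 afterwards. The probability of never visiting $\mathcal U$ is at most

$$\mathbb E\phi_\ell(Y_\ell)\le\mathbb E\psi_\ell(Y_\ell)+\mathbb P(H(Y_\ell)>R_0)\le\tfrac14.$$

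This process has budget $M=\max\{1,\Lambda\sup|F|\}$. By (5), we can choose $R_1$ so that it leaves $\{H\le R_1\}$ with probability at most $1/8$. ∎

### B.2 Proof of Lemma 2.4

We may assume that $z$ lies in the compact set $\mathcal C=\{\delta/2\le H\le R_1\}$. Put $h=K^{-1/2}$, so that $ch\le h_k\le Ch$ on $[K,3K]$.

**Step 1: a Riccati inequality.** Let $\varphi_s$ be the flow of $X$, let $J_s$ be its Jacobian matrix, and let $A$ be the Jacobian matrix of $X$. Define

$$\Sigma=\frac1n\sum_ib_ib_i^\top,\qquad N_s(z)=J_s(z)^{-1}\,\Sigma(\varphi_sz)\,J_s(z)^{-\top}.$$

For $\zeta\ne0$, the vector $(q(s),y(s))=J_s^{-\top}\zeta$ solves $\dot q=\nabla^2f(x(s))\,y$ and $\dot y=-q$. So $y$ is a nonzero solution of $\ddot y=-\nabla^2f(x)y$, and

$$\zeta^\top N_s\zeta=\frac1n\sum_i\langle\xi_i(x(s)),y(s)\rangle^2.$$

By Assumption 1.4, and compactness of $\mathcal C$ and of the unit sphere, there is $s_0>0$ such that

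$$G=\int_0^{s_0}\omega(s)N_s\,ds,\qquad\omega(s)=e^{s_0-s}-1,$$

is positive definite on a neighborhood of $\mathcal C$. It is $C^1$ because $f$ is $C^3$.

Let a dot now denote the derivative along $X$. Differentiate the identity $N_s(\varphi_rz)=J_rN_{s+r}(z)J_r^\top$ at $r=0$ and integrate by parts. Since $-\omega'\ge\omega$,

$$\dot G=AG+GA^\top-\omega(0)\Sigma-\int_0^{s_0}\omega'N_s\,ds\ \succeq\ AG+GA^\top-\omega(0)\Sigma+G.$$

Thus $Q=G^{-1}$ satisfies

$$\dot Q+QA+A^\top Q-\omega(0)Q\Sigma Q\preceq-Q\qquad\text{on }\mathcal C.\tag{9}$$

**Step 2: the coupling.** Alongside the steered process, we construct indices $j_k$ and set

$$Z_K=z,\qquad Z_{k+1}=T_{k,j_k}(Z_k),\qquad e_k=Z_k-Y_k.$$

For a small $r_0>0$, let $\tau$ be the first time at which $Y_k\notin\mathcal C$, or $|e_k|>r_0$, or $k=3K$. For $k<\tau$, put

$$\vartheta_k=-\tfrac12\omega(0)Q(Y_k)e_k,\qquad\pi_k(j)=\tfrac1n\big(1+\langle\vartheta_k,b_j(Y_k)\rangle\big).$$

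For small $r_0$, $\pi_k$ is a probability vector. Given the joint past, draw $(i_k,j_k)$ from a maximal coupling of the uniform law and $\pi_k$. Then $i_k\ne j_k$ with conditional probability at most $C|e_k|$. For $k\ge\tau$, draw $i_k$ uniformly and let $j_k=i_k$. The $i_k$ remain independent and uniform, so the law of $Y$ is unchanged.

**Step 3: the tracking error.** Fix $k<\tau$ and condition on the joint past. Write $e=e_k$, $\Delta e=e_{k+1}-e_k$ and $\Delta Q=Q(Y_{k+1})-Q(Y_k)$. Matrices are evaluated at $Y_k$ unless stated otherwise. By (1) and $|u_k|\le Mh^2$,

$$\Delta e=h_k\big(X(Z_k)-X(Y_k)+b_{j_k}(Z_k)-b_{i_k}(Y_k)\big)+O(h^2).$$

In particular, $|\Delta e|\le Ch(|e|+\mathbf 1_{i_k\ne j_k}+h)$. Uniformly on $\mathcal C$, we obtain

$$
\begin{gathered}
\mathbb E\Delta e=h_k(Ae+\Sigma\vartheta_k)+O(h|e|^2+h^2),\\
\mathbb E|\Delta e|\le Ch(|e|+h),\qquad\mathbb E|\Delta e|^2\le Ch^2(|e|+h^2),\\
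\Delta Q=O(h),\qquad\mathbb E\Delta Q=h_k\dot Q+o(h).
\end{gathered}
$$

Let $\Phi_k=e_k^\top Q(Y_k)e_k$. Its increment is

$$e^\top\Delta Q\,e+2e^\top Q\,\Delta e+2e^\top\Delta Q\,\Delta e+\Delta e^\top Q(Y_{k+1})\Delta e.$$

By (9) and the estimates above, the conditional mean of the increment is at most

$$-h_k\Phi_k+o(h)|e|^2+C\big(h|e|^3+h^2|e|+h^4\big)\le-ch|e|^2+Ch^3.$$

The last step holds for small $r_0$ and large $K$, using Young's inequality on $h^2|e|$. There are at most $2/h^2$ steps, and $\Phi_K=0$. Summing up to $\tau$ gives

$$\mathbb E|e_\tau|^2\le Ch,\qquad\mathbb E\sum_{k<\tau}|e_k|^2\le C.\tag{10}$$

Take $r_0$ also so small that $H\le\delta$ within distance $r_0$ of $\{H<\delta/2\}$. For large $K$, (10) gives $\mathbb P(|e_\tau|>r_0)\le1/8$. If the steered process succeeds and $|e_\tau|\le r_0$, then $H(Y_\tau)<\delta/2$, and so $H(Z_\tau)\le\delta$. This happens with probability at least $1/2$.

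**Step 4: removing the bias.** Let $\mathsf Q$ be the law of $(j_K,\dots,j_{3K-1})$, and let $\mathsf P$ be the uniform law on such sequences. Let $\mathcal A$ be the set of sequences that take (SHB) from $z$ into $\{H\le\delta\}$ by time $3K$. Step 3 shows that $\mathsf Q(\mathcal A)\ge1/2$.

The chain rule and convexity of relative entropy, the bound $\mathrm{KL}\le\chi^2$, and (10) give

$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le\mathbb E\sum_{k<\tau}\mathrm{KL}(\pi_k\,\|\,\text{uniform})\le C\,\mathbb E\sum_{k<\tau}|e_k|^2\le C_1.$$

By data processing, $\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\ge\mathsf Q(\mathcal A)\log(1/\mathsf P(\mathcal A))-\log2$. Hence $\mathsf P(\mathcal A)\ge\frac14e^{-2C_1}$, independently of $K$ and $z$. ∎

## C Proofs for Section 3

Let $B$ be the closed unit ball of $\mathbb R^d$. We use two published tools.

**Subanalytic geometry [18].** Call globally subanalytic sets and maps *definable*. Sets given by first-order formulas in definable objects are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection, which is Borel. A bounded definable curve $y(t)$ has a convergent Puiseux expansion at $t=0^+$.

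**Finiteness principle [19, Theorem 1.1].** Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points admits a 1-Lipschitz selection, then the whole space admits a selection whose Lipschitz constant is bounded in terms of $d$ only.

### C.1 A Lipschitz choice of ellipsoid

**Lemma C.1.** To each origin-symmetric convex body $\mathcal E\subset\mathbb R^d$ one can assign a positive definite matrix $\mathsf R$ with $\mathsf RB\subset d\,\mathcal E$ and $\mathcal E\subset C\,\mathsf RB$. The assignment is $C$-Lipschitz for the Hausdorff distance, and $C$ depends only on $d$.

*Proof.* By John's theorem, $JB\subset\mathcal E\subset\sqrt d\,JB$ for a positive definite $J$ with eigenvalues $s_1\ge\dots\ge s_d$. Let $\mathsf h$ be the support function of $\mathcal E$, and put

$$\varrho_i=\max_{\dim E=i}\ \min_{e\in E,\,|e|=1}\mathsf h(e).$$

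Then $s_i\le\varrho_i\le\sqrt d\,s_i$, and $\varrho_i$ is 1-Lipschitz in $\mathcal E$. The body $\mathcal E\cap\varrho_iB$ is the metric projection of $\mathcal E$ onto $\varrho_iB$, so it is 2-Lipschitz in $\mathcal E$. Let $\mathsf h_i$ be its support function. For a standard Gaussian vector $\mathsf g$, define

$$S_i=\mathbb E[\mathsf h_i(\mathsf g)(\mathsf g\mathsf g^\top-I)]=\mathbb E[\nabla\mathsf h_i(\mathsf g)\,\mathsf g^\top],\qquad\mathsf R=\sum_iS_i.$$

The two expressions agree by Gaussian integration by parts. The first shows that $S_i$ is symmetric and Lipschitz in $\mathcal E$. The second shows that $S_iB\subset\mathcal E$, because $\nabla\mathsf h_i\in\mathcal E$.

For a unit vector $e$, write $\mathsf g=\mathsf g_ee+\mathsf g^\perp$ and $\phi(s)=\mathbb E\,\mathsf h_i(se+\mathsf g^\perp)$. This function is convex and even, so

$$e^\top S_ie=\mathbb E[\mathsf g_e\phi'(\mathsf g_e)]\ge\mathbb E[\phi(\mathsf g_e)-\phi(0)]\ge0.$$

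If $e$ lies in the span of the first $i$ eigenvectors of $J$, then $\phi(s)\ge s_i|s|$ and $\phi(0)\le ds_i$. Hence $e^\top S_ie\ge s_i\,\mathbb E(|\mathsf g_e|-d)_+$.

So the $i$-th largest eigenvalue of $\mathsf R$ is at least $cs_i$, and $\det(J^{-1}\mathsf R)\ge c$. Since $\|J^{-1}\mathsf R\|\le d^{3/2}$, the inverse of $J^{-1}\mathsf R$ is bounded. This gives $\mathcal E\subset C\,\mathsf RB$. ∎

### C.2 Proof of Lemma 3.2

Let $\mathcal B$ be a closed ball containing $\{f\le1\}$, and let $\mathcal B'=\mathcal B+(d+1)B$. Let $\varepsilon=1/N$, where $N$ is a large multiple of four. In this proof $c$ and $C$ depend only on $d$ and $L$, and $t$ is small depending on $f$ and $\varepsilon$. Define

$$a_t(r)=\varepsilon\,\#\{1\le j\le N:\ r\le t^{j\varepsilon}\},\qquad A_t(y)=a_t(|y|)\,y.$$

Thus $a_t(r)$ is a semialgebraic approximation of $\log r/\log t$, clipped to $[0,1]$.

**Step 1: velocities of definable curves.** Every bounded definable curve $y(t)$, scalar or vector valued, satisfies

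$$ty'(t)\to0,\qquad|ty'-A_t(y)|\le2\varepsilon(|y|+t)\quad\text{for small }t.\tag{11}$$

Indeed, if its leading exponent is $q\ge0$, then $ty'=qy+o(|y|)$. For $q\le1$ we eventually have $|a_t(|y|)-q|\le\varepsilon$. For $q>1$, both $ty'$ and $A_t(y)$ are $o(t)$.

Call a finite family of pairs $(x_i,w_i)\in\mathcal B'\times\varepsilon B$ *coherent* if, for all $i,j$,

$$|w_i-w_j-A_t(x_i-x_j)|\le2\varepsilon(|x_i-x_j|+\sqrt t),\tag{12}$$

$$|\langle\nabla f(x_i),w_i\rangle-A_t(f(x_i))|\le2\varepsilon(f(x_i)+t).\tag{13}$$

We define two families of sets, both definable in $(t,x)$.

- $\Gamma_1(x)$ is the set of $w$ such that, for any $2^d$ further points of $\mathcal B'$, the pair $(x,w)$ extends to a coherent family on those points.
- $\Gamma_2(x)$ is the set of $w\in\Gamma_1(x)$ such that every $x'\in\mathcal B'$ has some $w'\in\Gamma_1(x')$ for which $(x,w)$ and $(x',w')$ satisfy (12).

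For every definable curve $x(t)$ in $\mathcal B'$, we have $t\,\frac{dx}{dt}\in\Gamma_1(x(t))$ for small $t$. Otherwise this would fail on an interval $(0,t_0)$, and we could select $2^d$ definable curves $x_i(t)$ admitting no coherent extension. But $w_i=t\,\frac{dx_i}{dt}$ is such an extension for small $t$, by (11) applied to $x_i$, $x_i-x_j$ and $f(x_i)$. The same argument, with one further curve, then gives $t\,\frac{dx}{dt}\in\Gamma_2(x(t))$ for small $t$.

It follows that $\sup_{x\in\mathcal B'}\operatorname{dist}(0,\Gamma_2(x))\to0$ as $t\to0$, where the distance to the empty set is infinite. Otherwise we could select a definable curve along which this distance stays bounded below, contradicting (11).

The supremum is definable, so it is bounded by a positive power of $t$. For some $\gamma\in(0,1/2)$ and all small $t$, we can therefore choose a Borel map $w$ on $\mathcal B'$ with

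$$w(x)\in\Gamma_2(x),\qquad|w(x)|\le t^{2\gamma}.$$

Extend $w$ by zero outside $\mathcal B'$.

**Step 2: the freedom in $w$.** Let

$$\Theta(x)=\{u\in B:\ |\langle\nabla f(x),u\rangle|\le f(x)+t\}.$$

This set contains $c\sqrt t\,B$. Let $\mathcal E_x$ be the set of values at $x$ of the 1-Lipschitz selections of $\Theta$ on $\mathcal B'$. It is a symmetric convex body with $c\sqrt t\,B\subset\mathcal E_x\subset\Theta(x)$, and it is 1-Lipschitz in $x$ for the Hausdorff distance.

We claim that $\Gamma_1(x)-\Gamma_1(x)\subset C\varepsilon\,\mathcal E_x$. Take $v,v'\in\Gamma_1(x)$ and put $u_0=(v-v')/(4\varepsilon)$. Give $\mathcal B'$ the metric $|y-y'|+\sqrt t$ for $y\ne y'$, and replace $\Theta(x)$ by $\{u_0\}$. On any $2^d$ points, the difference of two coherent extensions, divided by $4\varepsilon$, is a 1-Lipschitz selection. The finiteness principle gives a selection $u$ with $u(x)=u_0$ and

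$$|u(y)-u(y')|\le C(|y-y'|+\sqrt t).$$

The field with coordinates $\bar u_j(y)=\inf_{y'}\{u_j(y')+C|y-y'|\}$ is $C'$-Lipschitz and lies within $C'\sqrt t$ of $u$. A constant multiple of $\bar u$ is therefore a 1-Lipschitz selection of $\Theta$. Hence $u_0\in C\mathcal E_x$, as claimed.

By the definition of $\Gamma_2$, the claim gives

$$w(y)-w(x)-A_t(y-x)\in C\varepsilon\big(\mathcal E_x+|y-x|B\big)\qquad(x,y\in\mathcal B').\tag{14}$$

**Step 3: smoothing each direction at its own scale.** Let $\mathsf R_x$ be the matrix that Lemma C.1 assigns to $\mathcal E_x$. It is $C$-Lipschitz in $x$, and its eigenvalues $r_1,\dots,r_d$ lie in $[c\sqrt t,d]$.

Fix a smooth even probability density $\psi$ supported in $B$. Fix also a smooth $\phi\ge0$ supported in $(1,2)$ with $\int\phi(s)\,ds/s=1$. Define

$$w_r(x)=\int w(x+ry)\psi(y)\,dy,\qquad\widetilde W(x)=\int_0^\infty\phi(\mathsf R_x/r)\,w_r(x)\,\frac{dr}r.$$

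Note that $\int_0^\infty\phi(\mathsf R_x/r)\,dr/r=I$.

Fix $x\in\mathcal B$ and $r\le d$, and use an orthonormal eigenbasis of $\mathsf R_x$. For $|y|\le1$ and small $t$, we have $|A_t(ry)-a_t(r)ry|\le\varepsilon r$. This is clear if $|y|<\varepsilon$. Otherwise, at most one threshold $t^{j\varepsilon}$ lies between $r|y|$ and $r$.

By (14), the $j$-th coordinate of $w(x+ry)-w(x)-a_t(r)ry$ is thus $O(\varepsilon(r_j+r))$. Integrating against $\psi$ and $-\nabla\psi/r$ gives

$$\big|(w_r(x)-w(x))_j\big|\le C\varepsilon(r_j+r),\qquad\big|\text{row}_j\big(Dw_r(x)-a_t(r)I\big)\big|\le C\varepsilon\,\frac{r_j+r}r.\tag{15}$$

Only $r\in(r_j/2,r_j)$ contributes to the $j$-th coordinate of $\widetilde W(x)$. Hence

$$\widetilde W(x)-w(x)\in C\varepsilon\,\mathsf R_xB\subset C'\varepsilon\,\Theta(x).$$

Since $a_t(f)\ge3/4$ when $f\le t^{3/4}$, inequality (13) now yields

$$\langle\widetilde W,\nabla f\rangle\ge\tfrac34f-C\varepsilon(f+t)\qquad\text{on }\{f\le t^{3/4}\}.\tag{16}$$

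**Step 4: the Lipschitz constant.** The field $\widetilde W$ is a $C^1$ function of $(\mathsf R_x,x)$, so it is locally Lipschitz. At almost every $x\in\mathcal B$, its derivative in a unit direction is

$$\partial\widetilde W=\int\phi(\mathsf R_x/r)\,\partial w_r\,\frac{dr}r+\int\partial\big[\phi(\mathsf R_x/r)\big]\,\big(w_r(x)-w(x)\big)\,\frac{dr}r.$$

We could subtract $w(x)$ because $\int\phi(\mathsf R_x/r)\,dr/r$ is constant.

All contributing scales satisfy $r\ge c\sqrt t/2$, so $0\le a_t(r)\le1/2$ for small $t$. By (15), the first integral has norm at most $1/2+C\varepsilon$.

By the Daleckii–Krein formula, the $(i,j)$ entry of $\partial[\phi(\mathsf R_x/r)]$ is

$$\frac{\phi(r_i/r)-\phi(r_j/r)}{r_i-r_j}\,(\partial\mathsf R_x)_{ij},$$

where the quotient is a derivative if $r_i=r_j$. It vanishes unless $r\in(r_i/2,r_i)\cup(r_j/2,r_j)$, a set of $dr/r$-measure at most $2\log2$.

The entry is also bounded by $C/(r+r_j)$. For $r_j\le4r$ this holds because $\phi$ is Lipschitz. For $r_j>4r$, a nonzero entry requires $r_i<2r$, and then $r_j-r_i\ge r_j/2$. By (15), the second integral therefore has norm at most $C\varepsilon$.

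So $\widetilde W$ is $(1/2+C\varepsilon)$-Lipschitz on $\mathcal B$, and $|\widetilde W|\le\sqrt d\,t^{2\gamma}$ there. Let $\Pi$ be the metric projection onto $\mathcal B$, and set $W=\frac32\widetilde W\circ\Pi$. For $\varepsilon$ small enough, $W$ is 1-Lipschitz, and (16) gives $\langle W,\nabla f\rangle\ge f-t$ on $\{f\le t^{3/4}\}$. For small $t$ we also have $|W|\le t^\gamma$. ∎

## D Proofs for Section 4

### D.1 Proof of Proposition 4.1

A frictionless trajectory of positive energy spends some time interval outside $\mathcal X_*$. Otherwise it would move with constant nonzero velocity inside this compact set.

(a) If $y$ is orthogonal to all the $\xi_i$ along the trajectory, it vanishes on that interval. Hence $y\equiv0$.

(b) The noise vectors are $\pm\nabla(\psi f)$. We use a dimension count, as in Takens' embedding theorem [20].

Suppose first that $x(s)$ is nonconstant and $y\not\equiv0$. There are $4d+1$ rational times $s_l$ at which the points $x(s_l)$ are distinct, $f(x(s_l))>0$ and $y(s_l)\ne0$. For fixed times, the initial data $(x,\dot x,y,\dot y)$ with these properties form an open set $O\subset\mathbb R^{4d}$.

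Polynomials of degree at most $8d+1$ interpolate arbitrary values and gradients at $4d+1$ distinct points. So, at each point of $O$, the linear map

$$P\mapsto\big(\langle\nabla(\psi f)(x(s_l)),y(s_l)\rangle\big)_{l=1}^{4d+1}$$

is onto. The pairs of initial data and polynomials at which it vanishes thus form a submanifold of codimension $4d+1$. The projection of this submanifold to the space of polynomials has measure zero. There are countably many choices of times.

Suppose next that $x(s)$ rests at one of the finitely many critical points $\bar x\notin\mathcal X_*$, and let $\mathsf H=\nabla^2f(\bar x)$. For almost every $P$, the vector $\xi=f(\bar x)\nabla\psi(\bar x)$ is orthogonal to no eigenvector of $\mathsf H$. The eigenvalues are simple, so the vectors $\mathsf H^j\xi$ span $\mathbb R^d$. If $\langle\xi,y(s)\rangle\equiv0$, repeated differentiation shows that $y(0)$ and $\dot y(0)$ are orthogonal to all of them. Hence $y\equiv0$.

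Finally, $\psi f$ has a bounded Hessian. For small $P$ we have $|\psi|<1$, so $f_1$ and $f_2$ are nonnegative and vanish on $\mathcal X_*$. Remark 1.2 gives Assumption 1.1 with $\sigma^2=0$. ∎

### D.2 Proof of Proposition 4.2

We have

$$\tfrac12r_a(x)^2=\frac{x^2}2+\frac{ax^2}{1+x^2}+\frac{a^2x^2}{2(1+x^2)^2}.$$

So both losses are analytic with bounded second derivatives, they vanish only at zero, and Assumption 1.3 holds.

The noise $\xi_1=(f_1'-f_2')/2$ has finitely many zeros, which gives Assumption 1.4 along nonconstant trajectories. If $\xi_1$ vanished at a nonzero critical point of $f$, then $r_9'=r_{10}'=0$ there. This contradicts $10r_9'-9r_{10}'\equiv1$. Hence Assumption 1.4 holds, and Theorem 3.1 applies.

For the second claim, $r_a'(2)=1-3a/25<0$ for $a\in\{9,10\}$. Therefore $f_i'(x)\le\mathcal L(x-2)$ for $x\ge2$. Let $y_k=x_k-2$, and suppose that $y_{k-1}\ge0$ and $y_k\ge\sqrt\beta\,y_{k-1}$, as holds for $k=0$. Then

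$$y_{k+1}\ge(1+\beta-\alpha_k\mathcal L)y_k-\beta y_{k-1}\ge2\sqrt\beta\,y_k-\beta y_{k-1}\ge\sqrt\beta\,y_k.$$

By induction, $x_k\ge2$ for all $k$, and so $f(x_k)\ge x_k^2/2\ge2$. ∎
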